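# Stochastic Online Scheduling on Uniform Machines: Moments Are Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with independent random sizes arrive over time and must be scheduled without preemption on machines of different speeds, so as to minimize the expected total weighted completion time. The published guarantees for this problem use only expected sizes and grow linearly with Δ, an upper bound on the squared coefficients of variation. We show that a policy that knows only a fixed number of moments of each job cannot do better than $\Delta^{1-o(1)}$, even with unit weights and no release dates. In contrast, we give a randomized polynomial-time online policy with guarantee $O((1+\Delta)^{0.99})$. It knows Δ in advance and uses the mean, one tail probability, and one truncated mean of each job. Finally, every online policy has competitive ratio $\Omega(\Delta^{3/5})$, even if it is randomized and sees entire distributions.

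## 1 Introduction

In uniform parallel machine scheduling, $n$ jobs are to be run on $m$ machines with speeds $s_1\ge\dots\ge s_m>0$. Job $j$ has a weight $w_j>0$, a release date $r_j\ge 0$, and a size $P_j$. On machine $i$ it runs for $P_j/s_i$ time units, without interruption and to the exclusion of other jobs. The cost of a schedule is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. Identical machines are the case of equal speeds.

In the stochastic version (Möhring, Radermacher, and Weiss 1984), the sizes are independent nonnegative random variables with means $\mu_j>0$ and variances at most $\Delta\mu_j^2$. A nonanticipative policy learns about a realized size only by running the job. As usual, a job of size zero frees its machine at once. We write OPT for the infimum of the expected cost over all nonanticipative policies that know the instance in advance.

Möhring, Schulz, and Uetz (1999) obtained the first approximation guarantees for identical machines. They are linear in Δ, as are those of Skutella, Sviridenko, and Uetz (2016) for unrelated machines. Recently, von Aspern, Schulz, and Vairo (2026) proved that on identical machines without release dates, list scheduling by nonincreasing $w_j/\mu_j$ has guarantee $O(\sqrt\Delta)$. This matches an example of Cheung et al. (2014). Guarantees that do not involve Δ have been obtained for identical machines and unit weights; see Im, Moseley, and Pruhs (2015) and, for Bernoulli jobs, Hwang (2026).

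In stochastic online scheduling (Chou et al. 2006; Megow, Uetz, and Vredeveld 2006), a job and its distribution are unknown before its release date. A policy has competitive ratio $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every instance, where the instance is fixed before any random choice is made. Schulz (2008) achieved the ratio $2+\Delta$ on identical machines. He pointed out that his policies read only the means, although they compete with a policy that knows the distributions. Gupta et al. (2020) and Jäger (2023) obtained ratios $O(\Delta)$ from the means on unrelated, and hence on uniform, machines.

This leaves two questions for machines of different speeds. Can the linear dependence on Δ be broken, and do the means suffice for that? We prove three results, summarized in Table 1.

- The dependence can be broken by a polynomial factor, online and in polynomial time, by a randomized policy that knows Δ and two more statistics per job (Theorem 4). We know of no published guarantee for uniform machines that is sublinear in Δ and independent of $n$ and $m$, even off-line and without release dates.
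- No fixed number of moments permits a polynomial improvement. With $K$ distinct speeds, $K$ fixed, moment-based policies lose a factor $\Omega(\Delta^{1-1/(2K)})$. With arbitrary speeds they lose $\Delta^{1-o(1)}$ (Theorem 9). Their optimal exponent is thus exactly 1.
- Full knowledge of the distributions does not bring back the square root online. Three speeds force the ratio $\Omega(\Delta^{3/5})$ (Theorem 10).

We do not determine the optimal exponent for policies that see the distributions.

**Table 1.** Dependence of the performance guarantees on Δ, for large Δ.

| Model | Information | Upper bound | Lower bound | Reference |
|---|---|---|---|---|
| identical, all $r_j=0$ | means | $O(\sqrt\Delta)$ | | von Aspern et al. (2026) |
| identical, online | means | $2+\Delta$ | | Schulz (2008) |
| uniform, online | means | $O(\Delta)$ | | Gupta et al. (2020), Jäger (2023) |
| uniform, all $r_j=0$ | fixed number of moments | | $\Delta^{1-o(1)}$ | this paper |
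| uniform, online | distributions | $O(\Delta^{0.99})$ | $\Omega(\Delta^{3/5})$ | this paper |

Several of our tools come from earlier work. As in Schulz (2008), a virtual schedule computed from the means steers the real one. Ours uses the geometrically growing phases of Hall et al. (1997). Bounding adaptive policies through truncated means follows Dean, Goemans, and Vondrák (2008). Counting the machines that are blocked by long realizations is central to Im, Moseley, and Pruhs (2015). Jobs with nearly equal means but different variability underlie the lower bounds of Cheung et al. (2014) and Eberle et al. (2019). The new ingredients are a rule for pooling machines of different speeds, an admission test that certifies a cost for the optimal policy whenever it fails, and the two lower bound constructions.

## 2 A Virtual Schedule

Put $D=1+\Delta$, so that $E[P_j^2]\le D\mu_j^2$. In Sections 2 and 3 we fix an arbitrary nonanticipative comparison policy and, with slight abuse, call its expected cost OPT. Let $I_j$ and $S_j$ be the machine and the start time that it chooses for job $j$. As for any nonanticipative policy, the pair $(I_j,S_j)$ is independent of $P_j$. Hence
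$$\mathrm{OPT}=\sum_j w_jE[\tau_j],\qquad\text{where }\tau_j:=S_j+\mu_j/s_{I_j}.$$

**Lemma 1.** *Let $i$ be a machine, $J$ a set of jobs, and $t,H\ge0$. If $0\le q_j\le Hs_i$ for all $j\in J$, then*
$$\sum_{j\in J}\Pr[I_j=i,\,S_j\le t]\,\frac{E[\min\{P_j,q_j\}]}{s_i}\le t+H. \tag{1}$$
*If $D\mu_j/s_i\le H$ for all $j\in J$, then*
$$\sum_{j\in J}\Pr[I_j=i,\,S_j\le t]\,\frac{\mu_j}{s_i}\le 2(t+H). \tag{2}$$

*Proof.* Of the jobs started on $i$ by time $t$, all but the last are complete by time $t$. The last one has truncated processing time at most $H$ if it belongs to $J$. Taking expectations and using independence gives (1). For (2), take $q_j=D\mu_j$. The inequality $(x-q)^+\le x^2/(4q)$ yields $E[\min\{P_j,q_j\}]\ge 3\mu_j/4$. □

The virtual schedule has a parameter $G\in[1,D]$ and is built in phases $T=2^k$, $k\in\mathbb Z$, in increasing order. In phase $T$, an unassigned job $j$ is *eligible* for machine $i$ if $Gr_j\le T$ and $\mu_j/s_i\le T$. The machines are considered one after the other. Each takes eligible jobs in order of nonincreasing $w_j/\mu_j$, until its load $\sum\mu_j/s_i$ in this phase reaches $T$ or no eligible job is left.

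Let $T_j$ and $i(j)$ be the phase and the machine to which $j$ is assigned, and let
$$V:=\sum_j w_jT_j .$$
Phase $T$ can be computed at real time $T/G$. A machine receives load at most $2T$ in phase $T$, and hence at most $4t$ in all phases $T\le t$ together.

The next lemma says that jobs that fit into a small part of the available capacity contribute little to $V$.

**Lemma 2.** *Let $y_{ij}\ge0$ be numbers such that $y_{ij}>0$ only if $Gr_j\le T_j/2$ and $\mu_j/s_i\le T_j/2$. Suppose that*
$$\sum_{j:\,T_j=T}y_{ij}\,\frac{\mu_j}{s_i}\le\varepsilon T\qquad\text{for all }i\text{ and }T. \tag{3}$$
*Then $\sum_j w_jT_j\sum_i y_{ij}\le4\varepsilon V$.*

*Proof.* Let $W_i(T)$ be the weight assigned to machine $i$ in phase $T$. If $T_j=T$ and $y_{ij}>0$, then $j$ was eligible for $i$ in phase $T/2$ and was not taken. So $i$ received load at least $T/2$ from jobs of ratio at least $w_j/\mu_j$, and $W_i(T/2)\ge(w_j/\mu_j)s_iT/2$. Therefore
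$$\sum_{j:\,T_j=T}w_jT\,y_{ij}\le 2W_i(T/2)\sum_{j:\,T_j=T}y_{ij}\frac{\mu_j}{s_i}\le4\varepsilon\,W_i(T/2)\,\frac T2 .$$
Summing over $i$ and $T$ proves the claim. □

We call the left-hand side of (3) the *load* of $y$. The first hypothesis holds whenever $y_{ij}\le\Pr[I_j=i,\ \tau_j\le T_j/(2G)]$.

**Corollary 3.** $V\le64D\cdot\mathrm{OPT}$.

*Proof.* Let $y_{ij}=\Pr[I_j=i,\ \tau_j\le T_j/(32D)]$. By (2) with $t=H=T/32$, the load of $y$ is at most $T/8$. Lemma 2 and Markov's inequality give
$$V\le \frac V2+\sum_j w_jT_j\Pr\Big[\tau_j>\frac{T_j}{32D}\Big]\le\frac V2+32D\cdot\mathrm{OPT}.\qquad\square$$

If each job $j$ joins a first-in-first-out queue on machine $i(j)$ at time $T_j$, then $E[C_j]\le5T_j$. This *basic policy* recovers the known ratio $O(D)$ from the means alone.

## 3 A Randomized Algorithm

The basic policy loses a factor close to $D$ only if the comparison policy starts most jobs long before their virtual times. We will see that this requires jobs that are almost always very short, and enough machines to absorb the few long realizations. Our algorithm, *POOL*, looks for such jobs and starts them early on shared machines. All other jobs go to a small reserve.

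Let $L=\lfloor D^{1/91}\rfloor$. If $L$ is below a suitable absolute constant, POOL is the basic policy. Otherwise, set
$$Z=L^6,\quad R=L^{13},\quad \Lambda=L^{22},\quad \Gamma=L^{23},\quad \theta=L^{56},\quad \eta=L^{-4},\quad \delta=\frac{\lceil40\ln L\rceil}{L},$$
and build the virtual schedule with $G=L\Lambda$. These choices satisfy
$$R=LZ^2,\qquad \theta=Z^2\Lambda^2,\qquad \Gamma\theta Z^2\le D,\qquad 2GZ\le D .$$

**Machines.** Machine $i$ is *weak* if $s_i<s_{\lceil i/L\rceil}/R$, and *strong* otherwise. Machine 1 is strong. Let $N_1$ be the largest index of a strong machine. As long as $N_h\ge L$, let $N_{h+1}$ be the largest index of a strong machine that is at most $N_h/L$. Each $N=N_h$ defines a *block* $\{i:N/L<i\le N\}$, and we call $N$ the *end* of this block. The blocks are disjoint and contain all strong machines. Since $N$ is strong, the speeds in its block lie in $[s_N,Rs_N]$.

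The machines $1,L+1,2L+1,\dots$ form the *reserve*. The other machines of a block form its *pool*. The pool has $N-1$ machines if $N<L$, and at least $N-3N/L$ machines if $N\ge L$.

**Jobs.** Job $j$ is *volatile* if $E[\min\{P_j,\theta\mu_j\}]\le\mu_j/\Gamma$. It turns out *long* if $P_j>\theta\mu_j$; let $a_j$ be the probability of this event. A volatile job is a *candidate* if some strong machine $i$ satisfies $\mu_j/s_i\le ZT_j/D$. It then belongs to the block that contains the largest such $i$.

A candidate of the block with end $N$ satisfies
$$\frac1{4D}\le a_j\le\frac1\theta\qquad\text{and}\qquad\frac{\mu_j}{s_N}\le\frac{RZ\,T_j}{D}. \tag{4}$$
The lower bound on $a_j$ follows from $\mu_j/2\le E[P_j\mathbf 1\{j\text{ long}\}]\le\sqrt{a_jD}\,\mu_j$. The upper bound is Markov's inequality.

**Admission.** The *value* of a candidate is $v_j=w_jT_j/a_j$. Let $A_j$ be the set of candidates $k$ of the same block with $T_j/\Lambda\le T_k\le\Lambda T_j$ and $v_k\ge v_j$. For a set $A$ of jobs, let $Y(A)$ be the number of long jobs in $A$. A candidate $j$ of the block with end $N$ is *admitted* if
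$$E[(Y(A_j)-N)^+]\le\eta\,E[Y(A_j)]. \tag{5}$$
Admitted jobs of blocks with $N\ge2$ are *retained*. All other jobs are *set aside*.

**Scheduling.** Each retained job is *diverted* with probability $\delta$, independently. The remaining retained jobs of phase $T$ are offered to their pool during the window $[T/L,\,2T/L)$. Whenever a pool machine is idle in this window, it starts one of these jobs, if any is still waiting. A job that has not started when the window closes *overflows*.

A diverted job $j$ is handed to the reserve at time $\delta LT_j$. A job that is set aside or overflows is handed over at time $LT_j$. In either case it goes to the reserve machine with the largest index not exceeding $i(j)$. Reserve machines serve their jobs in order of arrival.

**Theorem 4.** *Consider stochastic online scheduling on uniform machines with independent job sizes whose squared coefficients of variation are at most a known bound Δ. Suppose that $\mu_j$, $\Pr[P_j>\theta\mu_j]$, and $E[\min\{P_j,\theta\mu_j\}]$ are available when job $j$ arrives. Then POOL is a polynomial-time online policy, and its expected cost is*
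$$O\big(D^{90/91}\log^2(2D)\big)\cdot\mathrm{OPT}=O\big((1+\Delta)^{0.99}\big)\cdot\mathrm{OPT}.$$

The proof takes four lemmas. All constants hidden in the $O$-notation are absolute.

Say that the comparison policy runs $j$ *early* if $\tau_j\le ZT_j/D$. Say that it runs $j$ *well* if, in addition, $j$ is volatile, $I_j$ is strong, and $D\mu_j/s_{I_j}\ge T_j/Z$. These events are independent of $P_j$. If $j$ is run well, then $j$ is a candidate and $I_j$ is at most the end of its block. Let $b_j$ be the probability that $j$ is not run well.

**Lemma 5.** $\sum_j w_jT_jb_j=O(D/Z)\cdot\mathrm{OPT}$.

*Proof.* By Markov's inequality, the event that a job is not run early contributes at most $(D/Z)\,\mathrm{OPT}$ in total. Let $x_{ij}$ be the probability that $j$ is run early on machine $i$. Since $2GZ\le D$, these numbers satisfy the first hypothesis of Lemma 2. There are three ways to run a job early but not well, and we bound the load of each in phase $T$.

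(i) Restrict $x$ to the pairs with $D\mu_j/s_i<T_j/Z$. By (2), the load is at most $2(ZT/D+T/Z)\le4T/Z$.

(ii) Restrict $x$ to jobs that are not volatile. Apply (1) with $q_j=\theta\mu_j$, $t=ZT/D$, and $H=\theta ZT/D$. The load is at most $\Gamma(1+\theta)ZT/D\le2T/Z$.

(iii) Restrict $x$ to weak machines. By (2) with $t=H=ZT$, the load on each of them is at most $4ZT$. Move $x_{ij}$ from the weak machine $i$ to machine $\lceil i/L\rceil$, which is more than $R$ times faster. This preserves the first hypothesis of Lemma 2. Each machine receives from at most $L$ others, so the new load is at most $4LZT/R=4T/Z$.

By Lemma 2, the three cases contribute at most $40V/Z$ together. Corollary 3 completes the proof. □

Next we record what the admission test implies.

**Lemma 6.** *Let $A$ be a set of admitted jobs of the block with end $N$, whose phases differ by a factor of at most Λ. Then $E[Y(A)]\le2N$. Moreover:*

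*(a) If $N=1$, then $E[Y(A)]\le8\eta$.*

*(b) If $2\le N<L$, then $\Pr[Y(A)\ge N-1]=O(L^{-2})$.*

*(c) If $N\ge L$, then $\Pr[Y(A)>N+N/L]\le2L^{-3}$.*

*Proof.* Let $j\in A$ have minimum value. Then $A\subseteq A_j$, so it suffices to prove the bounds for $Y=Y(A_j)$. Write $y=E[Y]$. From (5) we get $y-N\le\eta y$, so $y\le2N$. Markov's inequality for $(Y-N)^+$ now gives (c).

For every integer $l\ge0$, independence and (4) give
$$(l+1)\Pr[Y=l+1]\ge\sum_{k\in A_j}a_k\Pr[Y=l,\ k\text{ not long}]\ge\Big(y-\frac l\theta\Big)\Pr[Y=l]. \tag{6}$$

(a) We have $y\le\Pr[Y=1]+2E[(Y-1)^+]$, so $\Pr[Y=1]\ge y/2$. If $y>8\eta$, then $1/\theta\le y/2$, and (6) gives $\Pr[Y=2]\ge y^2/8>\eta y$. This contradicts (5).

(b) Let $p=\Pr[Y\ge N-1]$. Since $p\le y$, we may assume that $y>L^{-2}$, and hence that $N/\theta\le y/2$. Then (6) gives $\Pr[Y=l]\le(3N/y)\Pr[Y=l+1]$ for all $l\le N$. As $3N/y\ge1$,
$$p\le3\Big(\frac{3N}y\Big)^2\Pr[Y>N]\le\frac{27\eta N^2}{y}.$$
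If $N=2$, multiplying by $p\le y$ gives $p^2\le108\eta$. If $N\ge3$, then
$$p\le\frac{E[Y(Y-1)]}{(N-1)(N-2)}\le\frac{5y^2}{N^2}.$$
Multiplying this by the square of the previous bound gives $p^3=O(\eta^2N^2)=O(L^{-6})$. □

The following lemma is the main step. It shows that the comparison policy must pay for the jobs that POOL sets aside.

**Lemma 7.** *The jobs that are set aside satisfy $\sum w_jT_j=O(D/L^2)\cdot\mathrm{OPT}$.*

*Proof.* A job that is not a candidate has $b_j=1$, so Lemma 5 covers these jobs.

Now let $j$ be a candidate of the block with end $N$. If $k\in A_j$ is run well, it starts by time $Z\Lambda T_j/D$ on one of the machines $1,\dots,N$. If it is also long, its processing time exceeds
$$\frac{\theta\mu_k}{s_{I_k}}\ge\frac{\theta T_k}{ZD}\ge\frac{\theta T_j}{Z\Lambda D}=\frac{Z\Lambda T_j}{D}.$$
No machine can therefore run two such jobs. In every realization, at least $(Y(A_j)-N)^+$ long jobs of $A_j$ are thus not run well. Taking expectations,
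$$E[(Y(A_j)-N)^+]\le\sum_{k\in A_j}a_kb_k. \tag{7}$$

Divide the phases into *epochs* $[\Lambda^e,\Lambda^{e+1})$, $e\in\mathbb Z$. Fix a block, an epoch, and a threshold $v>0$. Let $J$ be the set of candidates of this block and epoch that have value at least $v$ and are not admitted. If $J\ne\emptyset$, let $j\in J$ have minimum value. Then $J\subseteq A_j$ and (5) fails for $j$, so (7) yields
$$\sum_{k\in J}a_k\le E[Y(A_j)]\le\frac1\eta\sum_{k\in A_j}a_kb_k .$$
All jobs of $A_j$ have value at least $v$, belong to the same block, and lie in the same or an adjacent epoch. Sum over blocks and epochs, and integrate over $v$. Since $a_kv_k=w_kT_k$, the candidates that are not admitted contribute at most
$$\frac3\eta\sum_kw_kT_kb_k=O\Big(\frac D{\eta Z}\Big)\mathrm{OPT}=O\Big(\frac D{L^2}\Big)\mathrm{OPT}.$$

It remains to consider the admitted jobs of a block with $N=1$. Such a job can be run well only on machine 1, so
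$$1\le b_j+\Pr[\tau_j>L^2T_j/D]+y_{1j},\qquad\text{where }y_{1j}:=\Pr[I_j=1,\ \tau_j\le L^2T_j/D].$$
Multiply by $w_jT_j$ and sum. The first two terms contribute $O(D/L^2)\,\mathrm{OPT}$, by Lemma 5 and Markov's inequality. By Lemma 6(a) and (4), each phase contains at most $32\eta D$ of these jobs. The load of $y$ is therefore at most $32\eta D\cdot L^2T/D=32T/L^2$. Lemma 2 and Corollary 3 bound the third term. □

**Lemma 8.** *A retained job overflows with probability $O(L^{-2})$. This remains true conditional on the diversion of any one other job.*

*Proof.* Let the job have phase $T$ and belong to the block with end $N$. Let $A$ be the set of retained jobs of this block with phases in $[T/\Lambda,T]$, and let $A'$ be the set of those with earlier phases. Define

- $Y'$ as the number of long jobs in $A$ that are not diverted,
- $F$ as the number of jobs $k\in A'$ with $P_k/s_N\ge T/(2L)$, and
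- $U=(L/T)\sum_{k\in A}\min\{P_k,\theta\mu_k\}/s_N$.

A job of $A'$ that runs in the pool starts before time $T/(2L)$. Unless it is counted by $F$, it is complete when the window of phase $T$ opens. If our job overflows, all pool machines are busy throughout this window, whose length is $T/L$. At most $Y'+F$ of them work on a job counted by $Y'$ or $F$. The others work only on jobs of $A$ that are not long. So an overflow implies that the pool has at most $Y'+F+U$ machines.

By (4), we have $\mu_k/s_N\le4a_kRZT_k$. Volatility and Lemma 6 give
$$E[U]\le\frac{4LRZ}{\Gamma}\sum_{k\in A}a_k\le\frac{8N}{L^3}.$$
For $F$, apply Markov's inequality to $P_k^2$, then (4), and then Lemma 6 to each phase separately:
$$E[F]\le\sum_{k\in A'}D\Big(\frac{2L\mu_k}{s_NT}\Big)^2\le16(LRZ)^2\sum_{k\in A'}a_k\Big(\frac{T_k}T\Big)^2\le\frac{43N(LRZ)^2}{\Lambda^2}=\frac{43N}{L^4}.$$
Hence $F+U<N/L$, except with probability $O(L^{-2})$. Consider an overflow in which this inequality holds.

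If $N<L$, it requires $Y'\ge N-1$. By Lemma 6(b), this has probability $O(L^{-2})$.

If $N\ge L$, it requires $Y'>N-4N/L$. Outside the event of Lemma 6(c), this means that $A$ has more than $N/2$ long jobs, of which fewer than $5N/L$ are diverted. Given any such realization of the sizes, the number of diverted long jobs is binomial with mean at least $\delta N/2\ge20(N/L)\ln L$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-(20/8)\ln L}\le L^{-2}$.

Forcing one job to be diverted leaves $F$ and $U$ unchanged and cannot increase $Y'$. This proves the second statement. □

*Proof of Theorem 4.* The decision about job $j$ is needed at time $T_j/L\ge r_j$. It depends on the phases up to $\Lambda T_j$, which are known at time $\Lambda T_j/G=T_j/L$. So POOL is online. At most $n$ phases are nonempty, and the distribution of $Y(A_j)$ can be computed from the numbers $a_k$ by repeated convolution. So POOL runs in polynomial time.

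A job that runs in a pool is complete by time $2T_j/L+P_j/s_N$. By (4), these jobs have total expected cost at most $3V/L$.

Next consider a reserve machine. It serves the jobs of at most $L$ virtual machines, none of which is faster than itself. Those with phases at most $t$ therefore have total expected processing time at most $4Lt$ on it. A job $j$ that is handed over at time $h$ is complete by time $h$ plus the processing times of all jobs handed to this machine by time $h$. For every $k$, the event that $j$ and $k$ are both handed over at specified times is independent of $P_k$, because on this event $k$ is not run in a pool. In expectation we may thus replace each $P_k$ by $\mu_k$.

Fix one of the three reasons for handing over $j$, and let $h$ be the corresponding time. Let $\pi$ bound the probability that this reason applies, both unconditionally and conditional on the diversion of any one other job. There are three contributions to the expected work on this event.

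- Jobs that arrive by time $h$ and were not diverted have phases at most $h/L$. They contribute at most $4h\pi$.
- Diverted jobs other than $j$ that arrive by time $h$ have phases at most $h/(\delta L)$. They contribute at most $\delta\pi\cdot4h/\delta=4h\pi$.
- Job $j$ itself contributes at most $T_j\pi\le h\pi$.

This reason therefore adds at most $10h\pi$ to $E[C_j]$. For diversion, $h=\delta LT_j$ and $\pi=\delta$. For overflow, $h=LT_j$ and $\pi=O(L^{-2})$ by Lemma 8. For a job that is set aside, $h=LT_j$ and $\pi=1$. With Lemma 7, the expected cost of POOL is at most
$$\frac{3V}L+10\delta^2L\,V+O\Big(\frac VL\Big)+10L\cdot O\Big(\frac D{L^2}\Big)\mathrm{OPT}.$$
By Corollary 3, this is $O(D\log^2L/L)\cdot\mathrm{OPT}$. □

## 4 A Lower Bound for Moment-Based Policies

An *ℓ-moment policy* is told the speeds, Δ, the weights, the release dates, and the first ℓ moments of every job size, but nothing else about the distributions. It may be randomized, adapt to all its observations, and use unlimited computation.

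In the following construction, every group of machines has a type of job that blocks it. A policy that can tell the types apart moves each type to the next slower group and queues the last type on fast machines. This frees fast machines for the jobs with the longest realizations. A policy that cannot tell them apart finds all groups blocked.

**Theorem 9.** *For every $\ell\ge1$ there is a constant $c_\ell$ with the following property. For all $K\ge1$ and $\Delta\ge1$, and for every ℓ-moment policy, there is an instance with at most $K$ distinct speeds, unit weights, zero release dates, and squared coefficients of variation at most Δ, on which the expected cost of the policy is at least*
$$\frac{\Delta^{1-1/(2K)}}{c_\ell\,(12K)^{2K}}\cdot\mathrm{OPT}.$$
*In particular, for fixed ℓ and arbitrary speeds, every ℓ-moment policy has ratio at least $\Delta\,e^{-O(\sqrt{\log\Delta\log\log\Delta})}$ as $\Delta\to\infty$.*

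*Proof.* Let $B\ge2$ be an integer, let $Q=6K$, and let ν be a large integer. For $k=1,\dots,K$, group $k$ consists of $3\nu Q^{k-1}$ machines of speed $B^{1-k}$. For $k=0,\dots,K$, a job of type $k$ has size $p_k=B^{2K-k}$ with probability $1/p_k$, and size 0 otherwise. All types have mean 1.

There are $n=\sum_{k=0}^K\nu Q^kp_k$ jobs. Each independently receives type $k$ with probability $\nu Q^kp_k/n$. We compare expected costs averaged over this choice, starting with the case $\ell=1$.

*The cost with known types.* For $k=1,\dots,K$, list schedule the jobs of type $k-1$ on $2\nu Q^{k-1}$ machines of group $k$. The number of these jobs with positive size is binomial with mean $\nu Q^{k-1}$. So with probability tending to 1 as $\nu\to\infty$, they all start at time 0. Start times are in any case bounded independently of ν. The expected cost of types $0,\dots,K-1$ is therefore
$$o(\nu)+\sum_{k=1}^K\nu Q^{k-1}p_{k-1}B^{k-1}\le o(\nu)+\nu Q^KB^{2K}.$$
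Distribute the jobs of type $K$ evenly over the remaining ν machines of group 1. If there are $n_K$ of them, their expected cost is at most $n_K+n_K(n_K-1)/\nu$. On average this is at most $\nu Q^KB^K+\nu Q^{2K}B^{2K}$. For large ν, the average of OPT is thus strictly less than $2\nu Q^{2K}B^{2K}$.

*The cost with unknown types.* The input of the policy does not depend on the types. Averaged over the types, the sizes are independent, and each equals $p_k$ with probability $\nu Q^k/n$. On a machine of group $k$, a job of size $p_k$ runs for $t^*=B^{2K-1}$ time units. The machine can start at most one such job before time $t^*$. By nonanticipativity, the expected number of jobs that it starts before $t^*$ is at most $n/(\nu Q^k)$.

Summing over all machines, at most $3Kn/Q=n/2$ jobs start before $t^*$ in expectation. As $n\ge\nu B^{2K}$, the average cost is at least $\nu B^{4K-1}/2$. For some assignment of types, the ratio is consequently at least
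$$\frac{B^{2K-1}}{4(6K)^{2K}}. \tag{8}$$

*Matching ℓ moments.* The $r$th moment of type $k$ falls short of that of type 0 by $d_r=p_0^{r-1}-p_k^{r-1}$. Let $H$ be large, and let $z_1,\dots,z_\ell$ solve the Vandermonde system
$$\sum_{g=1}^{\ell}z_g\,g^r=d_r/H^r,\qquad r=1,\dots,\ell .$$
Since $d_1=0$ and $d_2\le B^{2K}$, all right-hand sides lie in $[0,B^{2K}/H^2]$ for large $H$. Hence $|z_g|\le cB^{2K}/H^2$, where $c$ depends only on ℓ. For each $g$, move probability $cB^{2K}/H^2+z_g$ from size 0 to size $gH$.

Afterwards, all types have the same first ℓ moments. Their mean is at least 1, and their second moments are at most $c'B^{2K}$, where $c'\ge1$ depends only on ℓ. The lower bound for unknown types is unaffected. With everything but $H$ fixed, a new size occurs with probability $O(H^{-2})$ and then causes cost $O(H)$. So the upper bound for known types also survives for large $H$, and (8) holds.

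Finally, choose $B=\lfloor(\Delta/c')^{1/(2K)}\rfloor$ and $c_\ell=4c'$. If $B\ge2$, the claim follows from (8). Otherwise the claimed ratio is below 1. The last assertion follows by taking $K=\lceil\sqrt{\ln\Delta/\ln\ln\Delta}\,\rceil$. □

## 5 A Lower Bound for All Online Policies

We now let the policy see the distributions, so that its only handicap is ignorance of future arrivals. The threat of heavy arrivals keeps it from starting risky jobs early on slow machines. We use this to force a placement that later turns out to be wrong.

**Theorem 10.** *Let $u=\lfloor(1+\Delta)^{1/5}\rfloor\ge2$. On uniform machines with three distinct speeds, every online policy has competitive ratio at least $u^3/280=\Omega(\Delta^{3/5})$. This holds even if the policy is randomized, knows Δ, and learns the distribution of each job on arrival.*

*Proof.* There are ν fast, ν medium, and ν slow machines, with speeds $1$, $1/u$, and $1/u^2$. Let $\gamma=1/40$, and let ν be a large multiple of 40.

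A *batch* of width $g\in\{1,3\}$ and mean μ consists of $(1-\gamma)g\nu u^5$ jobs with a common release date $r$ and equal weights, whose sum we denote by ω. Each job is *long*, with size $u^5\mu$, with probability $u^{-5}$, and has size 0 otherwise. Suppose that a batch is list scheduled on $g\nu$ machines of speed at least $s$. With probability tending to 1 as $\nu\to\infty$, all its jobs start at time $r$, and start times are bounded independently of ν. For large ν, its expected cost is thus at most $\omega(r+2\mu/s)$.

We use three batches of width 1.

| Batch | Release date | Mean | Total weight | Duration of a long job (fast, medium, slow) |
|---|---|---|---|---|
| 1 | $0$ | $1/u$ | $1$ | $u^4,\ u^5,\ u^6$ |
| 2 | $0$ | $u$ | $1/u$ | $u^6,\ u^7,\ u^8$ |
| 3 | $u^3$ | $u^3$ | $1/u^2$ | $u^8,\ u^9,\ u^{10}$ |

Instance $\mathcal I$ consists of batches 1 and 2. Running them on the medium and fast machines, respectively, shows that $\mathrm{OPT}(\mathcal I)\le4$. Instance $\mathcal I'$ consists of all three batches. Running them on the slow, medium, and fast machines, respectively, shows that $\mathrm{OPT}(\mathcal I')\le7u$.

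Suppose that some policy has competitive ratio at most $\gamma u^3/7$. All counts of jobs below are expectations.

*Deadlines.* If a batch satisfies $\omega t\ge u^3\,\mathrm{OPT}/7$, then at most a γ-fraction of its jobs start at time $t$ or later. Start times are independent of sizes, so at least $(1-2\gamma)g\nu$ long jobs of the batch start before $t$. We call such a $t$ a deadline. In $\mathcal I$, batches 1 and 2 have deadlines $u^3$ and $u^4$. In $\mathcal I'$, batches 2 and 3 have deadlines $u^5$ and $u^6$.

*Caution.* We claim that, in any instance and for any $t>0$, at most $6\gamma\nu$ jobs start before $t$ and have duration at least $u^3t$. To see this, add a batch of width 3, mean $t/u^2$, and release date $t$. This does not change the behavior of the policy before $t$. If the weight ω of this batch is large enough, the new optimum is at most $4\omega t$, so the batch has deadline $u^3t$. Its long jobs have duration at least $u^3t$ on every machine, and at least $3(1-2\gamma)\nu$ of them start in $[t,u^3t)$. Each of the $3\nu$ machines can start at most one job of such duration before time $u^3t$. The claim follows.

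Consider $\mathcal I$. By caution with $t=u^4$, at least $(1-8\gamma)\nu$ long jobs of batch 2 start on fast machines before $u^4$. These machines cannot also start a long job of batch 1 before $u^3$. So at most $8\gamma\nu$ long jobs of batch 1 start before $u^3$ on fast machines. By caution with $t=u^3$, at most $6\gamma\nu$ do so on slow machines. Hence at least $(1-16\gamma)\nu$ medium machines start a long job of batch 1 before $u^3$, and they stay busy at least until $u^5$.

The same is true in $\mathcal I'$, which is indistinguishable from $\mathcal I$ before time $u^3$. In $\mathcal I'$, at most $16\gamma\nu$ long jobs of batch 2 can then start before $u^5$ on medium machines. By caution, at most $6\gamma\nu$ do so on slow machines. At least $(1-24\gamma)\nu$ of them must therefore start on fast machines, which they keep busy at least until $u^6$.

Consequently, at most $24\gamma\nu$ long jobs of batch 3 start before $u^6$ on fast machines. By caution, at most $6\gamma\nu$ do so elsewhere. The deadline of batch 3 now gives $1-2\gamma\le30\gamma$, a contradiction. □

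## 6 Concluding Remarks

On uniform machines, the linear guarantees obtained from expected sizes are optimal up to a factor $\Delta^{o(1)}$, and adding any fixed number of higher moments does not change this. One tail probability and one truncated mean per job, on the other hand, are worth a polynomial factor.

For online policies that see the distributions, the optimal exponent of Δ lies between $3/5$ and $90/91$. We chose the parameters of POOL for ease of verification and expect that the upper bound can be lowered considerably. We also leave open whether the exponent $1-1/(2K)$ in Theorem 9 is tight for every $K\ge2$, and whether Theorem 4 can be obtained without randomization or without advance knowledge of Δ.
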